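# The Anatomy and Boundary of Collapse: Classifying the Identifiable Drift Invariances That Respect Windows and Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled data determine a drifted conditional only under an assumption about the drift. Covariate shift and label shift are two such assumptions, and others have been added one at a time. We give a classification. A *drift mechanism* is an equivalence relation on finitely supported, strictly positive joint laws with $k$ classes. It must survive the merging of time windows, commute with restriction to regions, be closed under limits, and see covariates only through a representation with infinite fibers. No parametric, causal, or differentiable form is assumed.

We prove that a mechanism identifies the target on sufficiently rich sources if and only if it reweights latent classes, leaves at each covariate value at most one further direction, which changes total mass, and has each latent class occur somewhere without that extra direction. Two consequences concern mechanisms that ignore the names of covariates and classes. If such a mechanism is identified whenever the class-conditionals are linearly independent, it is label shift or it never changes the conditional. If instead it survives class-wise subsampling, it is one of exactly four: no shift, covariate shift, label shift, or unrestricted shift.

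## 1 Introduction

A frozen classifier meets a new window of data whose labels have not arrived. Any correction made at that moment rests on an assumption about what the drift has left unchanged. Wang et al. (2026) measure what an assumption leaves open by its *wall*, the diameter of the set of conditionals compatible with the unlabeled window. They show that unlabeled data never lower the wall of an agnostic drift budget. Covariate shift lowers it to zero, as does label shift with linearly independent class-conditionals. They call these two assumptions *collapse classes*, and offer them as examples rather than as a characterization.

The wider literature also proceeds by proposing an invariance and then testing it for identifiability. This cannot tell us whether a better assumption is waiting to be found. We ask the converse question: *which assumptions about drift make label-free adaptation possible?*

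The question needs ground rules, since any choice of one joint law per covariate law is identifiable. The temporal setting supplies them. Any window can serve as the source for another, so the assumption should be an equivalence relation. A window is a mixture over instants and its endpoints are arbitrary, so the assumption should survive merging. Walls are reported region by region, so it should commute with restriction. We add two regularity conditions and call the result a *mechanism* (Section 3). All theorems concern finitely supported, strictly positive laws.

**The anatomy** (Section 4) applies to every mechanism. The label masses reachable at one covariate value form a convex cone. We show that, modulo the directions in which identical covariate values may drift apart, a group of linear maps acts simply transitively on this cone. When there are no such directions, positivity of probabilities forces the group to be diagonal. Class reweighting is thus derived rather than assumed.

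**The boundary** (Section 5) separates the mechanisms that collapse the wall from those that do not. It contains our three main results.

1. **All collapse classes.** For any number of classes, they are exactly the latent-class shifts that meet two explicit conditions. With binary labels every mechanism, identifiable or not, is a latent-class shift (Theorem 5.1).
2. **Why covariate shift and label shift.** Suppose a mechanism ignores covariate names and, if $k\ge3$, class names. If it is identified whenever label shift is, then it is label shift or is contained in covariate shift (Theorem 5.3).
3. **A finite list.** Among mechanisms that ignore covariate names, we list all that survive class-wise subsampling. Four of them treat the classes symmetrically (Theorem 5.4).

**Beyond the boundary** (Section 6), we derive the correction formula shared by all collapse classes. We also give counterexamples when reversibility, merging, regional consistency, or closedness is removed.

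## 2 Related Work

*Taxonomies of shift.* Covariate shift (Shimodaira, 2000) and label shift (Saerens et al., 2002; Lipton et al., 2018) anchor the taxonomies of Storkey (2009) and Moreno-Torres et al. (2012). Schölkopf et al. (2012) relate them to the two causal directions between covariate and label. These accounts start from a factorization of the joint law, whereas we derive one. Ben-David et al. (2010) prove impossibility results for adaptation without suitable assumptions.

*Identifiable extensions.* Sparse joint shift is label shift within the level sets of a statistic (Chen et al., 2022; Tasche, 2023a). Novelty detection and open-set label shift leave one class unrestricted (Blanchard et al., 2010; Garg et al., 2022). Reweighting of latent groups appears in Storkey (2009) and Alabdulmohsin et al. (2023). These models are the building blocks of our classification, and their identifiability is not new. Our contribution is the converse. The closest discussion of invariance assumptions as a family is Tasche (2023b), which compares named examples. We know of no earlier classification.

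*Other identifying structure.* Exponential tilts (Maity et al., 2023) and latent causal representations (Kong et al., 2022; Ng et al., 2026) identify the target through parametric or generative structure. Such models need not satisfy our conditions. For example, a mixture of exponential tilts is generally not an exponential tilt.

*Tools.* Characterizing a statistical object by its invariances follows Čencov (1982). Our merging condition is the convex-level-set property familiar from elicitation (Gneiting, 2011). The proofs borrow the cancellation device of Rådström (1952) and the averaging device of the Markov–Kakutani theorem (Kakutani, 1938). The cones that arise are homogeneous in the sense of Vinberg (1963), except that they may contain lines. It is classical that a homogeneous polyhedral cone without lines is simplicial; we include the short proof.

## 3 Setting and Conventions

*Populations.* Labels lie in $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and covariates lie in a set $\mathcal X$. A map $\phi:\mathcal X\to\mathcal S$ records everything about a covariate that the drift assumption may mention. It can be a frozen embedding, a list of columns, or a constant. We assume that every fiber of $\phi$ is infinite. The assumption must therefore still make sense when the data have further columns that it does not mention.

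A *population* is a probability law $P$ on $R\times\mathcal Y$ with all entries positive, where the support $R\subset\mathcal X$ is finite. Its *row* at $x$ is
$$P_x=(P(x,y))_{y\in\mathcal Y}\in V_+:=(0,\infty)^k .$$
Write $m(v)=\sum_yv_y$ for the mass of $v\in\mathbb R^k$, and $N=\ker m$. The class-conditionals of $P$ are linearly independent exactly when its rows span $\mathbb R^k$.

*Observables and the wall.* A drift assumption assigns to each source $P$ a set $\mathcal C(P)$ of populations with the same support. We write $P\sim Q$ for $Q\in\mathcal C(P)$. The operator knows $P$ and the covariate law $p_W$ of the new window. The wall is the total-variation diameter of $\{Q\in\mathcal C(P):Q_X=p_W\}$.

The assumption is *identified at $P$* if distinct members of $\mathcal C(P)$ have distinct covariate laws. It is a *collapse class* if every population is the conditional law, on some region, of a population at which the assumption is identified. This is a weak requirement, since the source may first be enlarged by any finite set of helpful rows.

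### 3.1 Standing Assumptions

A *mechanism* is a drift assumption with the following properties.

- **(M1) Invariance.** The relation $\sim$ is an equivalence relation. Equivalently, the assumption says that some feature of the joint law is unchanged.
- **(M2) Merging.** Each $\mathcal C(P)$ is convex.
- **(M3) Regions.** For every nonempty subset $R'$ of the support,
$$\mathcal C\big(P(\cdot\mid R')\big)=\{Q(\cdot\mid R'):Q\in\mathcal C(P)\}.$$
- **(M4) Representation.** The relation is preserved by every permutation of $\mathcal X$ that preserves $\phi$.
- **(M5) Limits.** If $P_j\sim Q_j$ on a fixed support, and these converge to populations $P,Q$ on that support, then $P\sim Q$.

Examples include covariate shift, label shift, sparse joint shift with statistic $\phi$, stability of a single class-conditional, and unrestricted shift. A drift budget is not itself a mechanism, but it can be imposed on top of one.

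*Tables.* We drop normalization. A *table* is a finite list $\mathbf v=(v_x)$ of rows in $V_+$, each tagged with a value of $\phi$. Two tables are equivalent if their normalizations are. By (M4) and the infinite fibers, this does not depend on where the rows are placed in $\mathcal X$, and rows may be repeated. Tags are suppressed below. By (M2), each class $[\mathbf v]$ is a convex cone. Assumption (M3) gives two rules:

- *Restriction.* Corresponding sublists of equivalent tables are equivalent.
- *Extension.* If $\mathbf v\sim\mathbf w$, then for every $\mathbf z$ there is $\mathbf z'$ with $(\mathbf v,\mathbf z)\sim(\mathbf w,\mathbf z')$.

The class $C(v)$ of a one-row table is a *cell*. Cells with different tags count as different. We write $E_C=C-C$ for the linear span of a cell $C$, and $\dim C=\dim E_C$. Products of vectors are taken coordinatewise.

## 4 The Anatomy of a Drift Mechanism

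### 4.1 The Structure of a Cell

**Theorem 4.1 (Anatomy).** *Assume (M1)–(M5), and let $C$ be a cell.*

*(i) There is a subspace $U_C\subseteq E_C$ such that, for $v,a,b\in C$,*
$$(v,v)\sim(a,b)\iff a-b\in U_C .$$
*In that case $(a,\mathbf z)\sim(b,\mathbf z)$ for every table $\mathbf z$.*

*(ii) Let bars denote images in $\bar E_C=E_C/U_C$. The cone $\bar C$ is open, and a group $G_C$ of linear automorphisms acts simply transitively on it. For $v,a,w,b\in C$, we have $(v,a)\sim(w,b)$ if and only if the element of $G_C$ taking $\bar v$ to $\bar a$ takes $\bar w$ to $\bar b$.*

*(iii) Suppose the closure of $\bar C$ is polyhedral and contains no line. Then, in a suitable basis, $\bar C$ is the positive orthant and $G_C$ is the group of positive diagonal matrices. This applies whenever $U_C=0$, in which case $C=E_C\cap V_+$.*

A cell satisfying the conclusion of (iii) is called *diagonal*. This includes the case $\bar E_C=0$.

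*Proof idea.* The space $U_C$ records how two identical rows can separate. The main step shows that, modulo $U_C$, the drift of one row determines the drift of every other row in its cell. If a row could move while a nearby row stayed fixed, we could repeat the move and merge the resulting windows. The move would then average out, contradicting (M5).

*Proof of (i).* For $a,b\in C$, write $a\approx b$ if $(a,\mathbf z)\sim(b,\mathbf z)$ for all $\mathbf z$. This is an equivalence relation.

Suppose $(v,v)\sim(a,b)$. Given $\mathbf z$, extend to $(a,b,\mathbf z)\sim(v,v,\mathbf z')$. Restricting twice gives $(a,\mathbf z)\sim(v,\mathbf z')\sim(b,\mathbf z)$, so $a\approx b$. In particular $(a,a)\sim(b,a)\sim(v,v)$. By extension, every $a\in C$ has such a partner $b$, so all pairs $(a,a)$ are equivalent. Conversely, $a\approx b$ gives $(a,b)\sim(b,b)\sim(v,v)$. Hence
$$[(v,v)]=\{(a,b):a\approx b\}.$$
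This set is a symmetric convex cone containing the diagonal. Therefore $U_C:=\{a-b:a\approx b\}$ is a subspace, and $\approx$ is preserved by adding an element of $C$ to both sides.

It remains to show that $a-b\in U_C$ implies $a\approx b$. Write $a-b=c'-c$ with $c'\approx c$. Then $a+c=b+c'\approx b+c$. Replacing copies of $a$ by $b$ one at a time gives $na+c\approx nb+c$. Thus $(a+c/n,\,b+c/n)\sim(v,v)$, and (M5) gives $(a,b)\sim(v,v)$. ∎

**Lemma 4.2 (One row pins its cell).** *If $v,a,b\in C$ and $(v,a)\sim(v,b)$, then $\bar a=\bar b$.*

*Proof.* Say that $v$ *pins* $a$ if the assertion holds for this $v,a$ and all $b$.

*Step 1: two formal properties.* First, pinning depends only on the class of $(v,a)$. Suppose $v$ pins $a$ and $(v,a)\sim(w,a')\sim(w,b')$. Extend to $(w,a',b')\sim(v,a,b)$. Then $(v,b)\sim(w,b')\sim(v,a)$, so $a\approx b$. Since $(a',b')\sim(a,b)$, part (i) gives $a'\approx b'$.

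Second, pinning is transitive. Suppose $v$ pins $w$, $w$ pins $a$, and $(v,a)\sim(v,b)$. Extend to $(v,w,a)\sim(v,w',b)$. Then $w'\approx w$, so $(w,a)\sim(w',b)\sim(w,b)$ and $a\approx b$.

*Step 2: local confinement.* Identify $\bar E_C$ with the orthogonal complement of $U_C$ in $E_C$. Let $o$ be an interior point of $C$ in $E_C$. Let $B\subset C$ be a closed ball of $E_C$ with center $o$ and radius $\varepsilon$. We claim that $o$ has a neighborhood $O\subset B$ such that
$$v,a\in O,\quad (v,a)\sim(v,b)\quad\Longrightarrow\quad\|\bar b-\bar o\|<\varepsilon .$$
Otherwise there are $v_j,a_j\to o$ with $(v_j,a_j)\sim(v_j,b_j)$ and $\|\bar b_j-\bar o\|\ge\varepsilon$. By convexity we may move $b_j$ toward $a_j$ until equality holds. By (i) we may then replace $b_j$ by $o+\bar b_j-\bar o\in B$. A subsequence converges to some $b\in B$ with $\bar b\ne\bar o$. Now (M5) gives $(o,o)\sim(o,b)$, contradicting (i).

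*Step 3: averaging.* Let $v,a\in O$ and $(v,a)\sim(v,b)$. Put $a_0=a$ and $a_1=b$. For $i\ge1$, given $(v,a_0)\sim(v,a_i)$, choose $a_{i+1}$ by extension so that
$$(v,a_0,a_1)\sim(v,a_i,a_{i+1}).$$
Then $(v,a_{i+1})\sim(v,a_1)\sim(v,a_0)$, so the construction continues.

By Step 2, each $c_i:=o+\bar a_i-\bar o$ lies in $B$. By (i) and restriction, $(c_i,c_{i+1})\sim(a_i,a_{i+1})\sim(a,b)$. Merging gives
$$\Big(\frac1n\sum_{i=0}^{n-1}c_i,\ \frac1n\sum_{i=1}^{n}c_i\Big)\sim(a,b).$$
The two entries lie in $B$ and differ by at most $2\varepsilon/n$. Along a subsequence they converge to a common $c\in B$. Hence $(c,c)\sim(a,b)$ by (M5), and $\bar a=\bar b$.

*Step 4: from local to global.* Any two points of $O$ pin each other. The segment between two interior points of $C$ is compact and is covered by such neighborhoods. By transitivity, any two interior points pin each other.

For arbitrary $v,a\in C$, extension shows that $[(v,a)]$ contains pairs $(o,a')$ and $(v',o)$. Their sum lies in the same class and has both entries interior. By Step 1, $v$ pins $a$. ∎

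*Proof of (ii).* The class $[(v,a)]$ projects onto $C$ in each entry. By (i) and Lemma 4.2, applied in both orders, it is the full preimage in $C\times C$ of the graph of a bijection $g_{v,a}:\bar C\to\bar C$. The graph is a convex cone, so $g_{v,a}$ is additive and positively homogeneous. It therefore extends linearly to $\bar E_C=\bar C-\bar C$, with inverse $g_{a,v}$.

Let $G_C$ be the set of these maps. If $g_{v,a}\bar w=\bar b$, then $(w,b)\sim(v,a)$ and $g_{v,a}=g_{w,b}$. So exactly one member of $G_C$ takes a given $\bar w$ to a given $\bar b$.

Any two members can thus be written as $g_{v,a}$ and $g_{a,c}$. For $w\in C$, extend $v\sim w$ to $(v,a,c)\sim(w,b,d)$. Then $g_{v,c}\bar w=\bar d=g_{a,c}g_{v,a}\bar w$, so $G_C$ is a group. Finally, $\bar C$ has an interior point, and by transitivity all its points are interior. ∎

*Proof of (iii).* The group $G_C$ permutes the finitely many extreme rays of the closure of $\bar C$. The subgroup $G_0$ fixing each ray has finite index, so it has finitely many orbits on $\bar C$. Choose a basis of $\bar E_C$ on extreme rays. In this basis $G_0$ consists of positive diagonal matrices.

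Suppose an extreme ray had two nonzero coordinates $i,j$. Then $g_{ii}=g_{jj}$ for all $g\in G_0$, and each orbit would lie in a hyperplane. Finitely many hyperplanes cannot cover an open set. So every extreme ray lies on a coordinate axis. As the closure contains no line, $\bar C$ is the positive orthant.

Since $G_0$ has finitely many orbits, it has finite index in the positive diagonal group. That group is divisible, so $G_0$ is all of it. Simple transitivity gives $G_C=G_0$.

If $U_C=0$, then $C$ is open in $E_C$ by (ii) and closed in $E_C\cap V_+$ by (M5). By connectedness $C=E_C\cap V_+$. Its closure $E_C\cap[0,\infty)^k$ is polyhedral and contains no line. ∎

### 4.2 How Cells Are Linked

**Lemma 4.3.** *Let $J$ be finite, and let $H$ be a multiplicative subgroup of $(0,\infty)^J$ that is also a convex cone. Then $H$ is the set of all positive vectors that are constant on the blocks of some partition of $J$.*

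*Proof.* Put two indices in one block if every element of $H$ agrees on them. The span of $H$ is an algebra that contains the constants and separates blocks. By polynomial interpolation it contains all block-constant vectors. As a convex cone, $H$ has interior in its span. It is therefore an open subgroup of the connected group of positive block-constant vectors, and equals that group. ∎

**Proposition 4.4 (Latent classes).** *Assume (M1)–(M5). One can assign to each diagonal cell $C$ a finite set $Z_C$ and a linear map $\ell_C:E_C\to\mathbb R^{Z_C}$, with kernel $U_C$ and $\ell_C(C)=(0,\infty)^{Z_C}$, so that the following holds. Write $\mathcal Z=\bigcup_CZ_C$ and $\ell_z(v)=(\ell_{C(v)}v)_z$. If all rows of $\mathbf v$ lie in diagonal cells, then $\mathbf v\sim\mathbf w$ if and only if there is $\theta\in(0,\infty)^{\mathcal Z}$ with*
$$w_x\in C(v_x)\quad\text{and}\quad \ell_z(w_x)=\theta_z\,\ell_z(v_x)\qquad\text{for all }x\text{ and all }z\in Z_{C(v_x)}. \tag{1}$$

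*Proof.* Let $\ell_{C,j}$ be the coordinates from Theorem 4.1(iii). Let $\mathcal F$ be the set of cells met by $\mathbf v$. Each $\mathbf w\sim\mathbf v$ has *multipliers*
$$\theta_{C,j}=\ell_{C,j}(w_x)/\ell_{C,j}(v_x),\qquad v_x\in C .$$
Because $G_C$ is diagonal, Theorem 4.1(ii) shows that these do not depend on which row of $C$ is used. Let $H_{\mathcal F}$ be the set of multiplier vectors. By Theorem 4.1(i), any table with rows in the same cells as $\mathbf v$ and with multipliers in $H_{\mathcal F}$ is equivalent to $\mathbf v$.

The set $H_{\mathcal F}$ depends only on $\mathcal F$. Indeed, if $\mathbf v'$ meets the same cells, extend $\mathbf v\sim\mathbf w$ to $(\mathbf v,\mathbf v')\sim(\mathbf w,\mathbf w')$. Both halves then have the same multipliers. Consequently $H_{\mathcal F}$ is a group by (M1) and a convex cone by (M2). Lemma 4.3 describes it by a partition of the indices $(C,j)$.

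For $\mathcal F'\subset\mathcal F$, (M3) shows that $H_{\mathcal F'}$ is the projection of $H_{\mathcal F}$. The partitions are therefore consistent, and they define one partition $\mathcal Z$ of all indices. Two coordinates of one cell never share a block, since $\bar C$ is a full orthant. Naming each coordinate by its block gives (1). ∎

## 5 The Boundary: Which Mechanisms Collapse the Wall

### 5.1 The Classification

Call a mechanism a *latent-class shift* if all its cells are diagonal, so that (1) describes it on all tables. The elements of $\mathcal Z$ are its *latent classes*. Think of $\ell_z(P_x)$ as the mass that class $z$ places at $x$. Then (1) says that each latent class keeps its covariate distribution and changes only its weight.

A cell is *rigid* if $U_C=0$: the latent masses determine the row. It is *residual* if $U_C$ is a line not contained in $N$: the latent masses and the total mass determine the row.

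**Theorem 5.1 (Classification of collapse classes).** *Assume (M1)–(M5).*

*(a) A mechanism is a collapse class if and only if it is a latent-class shift in which every cell is rigid or residual, and every latent class occurs in some rigid cell.*

*(b) If $k=2$, every mechanism is a latent-class shift.*

The familiar examples appear as follows.

| Assumption | Cells | Latent classes |
|---|---|---|
| Covariate shift | rays, residual | none |
| Label shift | $V_+$, rigid | the labels |
| Sparse joint shift with statistic $\phi$ | $V_+$, rigid | pairs $(\phi(x),y)$ |
| Label shift, with class $k$ unrestricted on some but not all fibers | $V_+$, rigid or residual | the labels |

*Proof of (a), necessity.* Let $C$ be any cell. Choose a table $\mathbf v$ at which the mechanism is identified and which has a row $v_{x_0}\in C$. Put $K=[\mathbf v]$, $L=K-K$, and $U_x=U_{C(v_x)}$. Two members of $K$ with the same row masses have the same normalizing constant, so they coincide. Hence the map $\mathbf u\mapsto(m(u_x))_x$ is injective on $L$.

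*Step 1: at most one free direction.* Let $u\in U_x$ and write $u=a-b$ with $a\approx b$. By extension, some member of $K$ has row $a$ at $x$. By Theorem 4.1(i), it stays in $K$ when $a$ is replaced by $b$. So $L$ contains the array with $u$ in row $x$ and zeros elsewhere. Injectivity gives $U_x\cap N=0$. Every row therefore lies in a rigid or residual cell.

*Step 2: rigid rows determine the rest.* Let $I$ be the set of rows in rigid cells. Suppose $\mathbf u\in L$ vanishes on $I$. From each other row $u_x$, subtract the element of $U_x$ with the same mass. By Step 1 the result lies in $L$. Its row masses vanish, so it is zero. Thus
$$\mathbf u\in L,\quad \mathbf u_I=0\quad\Longrightarrow\quad u_x\in U_x\ \text{ for all }x. \tag{2}$$
If $I$ is empty, (2) gives $\bar E_C=0$, because $L$ projects onto $E_C$. Then $C$ is diagonal and has no latent classes.

Otherwise, let $Z$ be the set of latent classes of the rows in $I$. Rigid cells are diagonal, so Proposition 4.4 parametrizes $[\mathbf v_I]$ linearly and bijectively by $\theta\in(0,\infty)^Z$. By (2), there is a linear map $A:\mathbb R^Z\to\bar E_C$ such that
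$$\bar w_{x_0}=A\theta\quad\text{whenever $\mathbf w\in K$ has multipliers $\theta$ on $I$.}$$
By (M3), every positive $\theta$ occurs, and $A$ maps the positive orthant onto $\bar C$.

*Step 3: $A$ does not mix latent classes.* Fix $\mathbf w\in K$ with multipliers $\theta$. Let $g\in G_C$ take $\bar v_{x_0}$ to $\bar w_{x_0}$. For any $\mathbf v'\in K$, with multipliers $\theta'$, extend $\mathbf v\sim\mathbf v'$ to
$$(\mathbf v,\mathbf w)\sim(\mathbf v',\mathbf w').$$
Then $\mathbf w'\sim\mathbf w$, so $\mathbf w'\in K$. Proposition 4.4, applied to the rigid rows of the doubled table, shows that $\mathbf w'$ has multipliers $\theta\theta'$ relative to $\mathbf v$. Theorem 4.1(ii) gives $\bar w'_{x_0}=g\,\bar v'_{x_0}$. Hence
$$A(\theta\theta')=g\,A\theta' .$$
This holds for all positive $\theta'$, and by linearity for all $\theta'$. So $\ker A$ is invariant under every positive diagonal matrix, and is therefore spanned by coordinate vectors.

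Let $Z'\subseteq Z$ index the remaining coordinates. Then $A$ identifies $\bar C$ with $(0,\infty)^{Z'}$, so $C$ is diagonal by Theorem 4.1(iii). Throughout $K$, the multiplier of each coordinate of $C$ equals some fixed $\theta_z$ with $z\in Z'$. Each latent class of $C$ therefore occurs in a rigid cell. Since $C$ was arbitrary, necessity follows.

*Proof of (a), sufficiency.* In a rigid cell, $\ell_C$ is an isomorphism. Thus
$$v=\sum_{z\in Z_C}\ell_z(v)\,e_{C,z}\qquad(v\in C), \tag{3}$$
where each $e_{C,z}$ is a nonzero vector in the closure of $C$. In particular $m(e_{C,z})>0$.

Given a population, choose for each of its latent classes a rigid cell containing that class. For each chosen cell $C$, append rows from $C$ that form a basis of $E_C$. Every latent class of the enlarged population occurs in a chosen cell.

Suppose two targets $Q,Q'$ of the enlarged population have the same covariate law, and let $\theta,\theta'$ be their multipliers. For every appended row $v\in C$,
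$$\sum_{z\in Z_C}(\theta_z-\theta'_z)\,m(e_{C,z})\,\ell_z(v)=0 .$$
These rows form a basis, so $\theta=\theta'$ on $Z_C$. Hence $Q_x-Q'_x\in U_{C(Q_x)}\cap N=0$ for every $x$.

*Proof of (b).* If $U_C=0$ or $\bar E_C=0$, the cell is diagonal. Otherwise $\bar E_C$ is a line. The open cone $\bar C$ cannot contain $0$, since $G_C$ fixes $0$ and is transitive. So $\bar C$ is a half-line, and $C$ is diagonal. ∎

### 5.2 Why Covariate Shift and Label Shift

Theorem 5.1 allows the latent classes to depend on the label probabilities. Closedness limits how they can vary.

**Lemma 5.2 (Persistence).** *Suppose a mechanism is a latent-class shift and $z\in Z_{C(v)}$. Then $z\in Z_{C(v')}$ for all rows $v'$ near $v$ with the same tag.*

*Proof.* Suppose $v_j\to v$ and $z\notin Z_{C(v_j)}$. Choose $w\in C(v)$ with $\ell_z(w)=2\ell_z(v)$ and all other coordinates unchanged. By (1), $(v,v_j)\sim(w,v_j)$. By (M5), $(v,v)\sim(w,v)$, which violates (1). ∎

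Call a mechanism *class-symmetric* if it is preserved when the labels of source and target are permuted in the same way.

**Theorem 5.3 (Two classes).** *Assume (M1)–(M5) with $\phi$ constant. If $k\ge3$, assume also class symmetry. Suppose the mechanism is identified at every population with linearly independent class-conditionals. Then either it is label shift, or $P\sim Q$ always implies $Q(y\mid x)=P(y\mid x)$.*

*Proof.* Appending spanning rows shows that the mechanism is a collapse class, so Theorem 5.1 applies. We will use that the permutations of a nonconstant positive vector span $\mathbb R^k$. Indeed, their differences span $N$, and the vector itself has positive mass.

*Step 1: cells of dimension at least two are rigid.* Suppose $C$ is residual and $\dim C\ge2$. If $k=2$, form a table from two independent rows of $C$. If $k\ge3$, form it from all permutations of a nonconstant row of $C$. In both cases the rows span $\mathbb R^k$ and all lie in residual cells. The mechanism is identified at this table, so (2) with $I=\emptyset$ gives $E_C=U_C$. Then $\dim C=1$, a contradiction.

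*Step 2: all rows can change their conditional, or none can.* By Step 1,
$$F:=\{v:\dim C(v)\ge2\}=\{v:|Z_{C(v)}|\ge2\}.$$
This set is open by Lemma 5.2. To see that it is closed in $V_+$, let $v_j\in F$ converge to $v\in V_+$. Choose unit vectors $u_j\in E_{C(v_j)}\cap N$, and pass to a subsequence with $u_j\to u$.

Fix $0<\varepsilon<\frac12\min_yv_y$. For large $j$, Theorem 4.1(iii) gives $v_j\sim v_j+\varepsilon u_j$. By (M5), $v\sim v+\varepsilon u$. Since $u$ is a nonzero element of $N$, we get $v\in F$. By connectedness, $F$ is empty or all of $V_+$.

*Step 3: the two cases.* If $F$ is empty, every cell is a ray, and conditionals never change.

Otherwise the cell of $\mathbf 1=(1,\dots,1)$ has dimension at least two. It spans $\mathbb R^k$: this is immediate for $k=2$, and for $k\ge3$ the cell is permutation-invariant and contains a nonconstant row. Being rigid, it equals $V_+$. Its coordinates $\ell_z$ are then the label coordinates, up to order and scale. So (1) reads $Q(x,y)=\theta_yP(x,y)$, which is label shift. ∎

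### 5.3 Mechanisms That Survive Class-Wise Subsampling

Tabular pipelines often downsample a frequent class. One may ask that doing so in both windows preserve the drift assumption.

- **(M6) Subsampling.** If $(v_x)\sim(w_x)$ and $a\in V_+$, then $(av_x)\sim(aw_x)$.

The next result assumes no identifiability.

**Theorem 5.4 (A finite list).** *Let $\phi$ be constant. The relations satisfying (M1)–(M6) are exactly the following. Partition the labels into blocks, and declare some blocks stable. Then $P\sim Q$ if and only if*
$$Q(y\mid x,\,Y\in B)=P(y\mid x,\,Y\in B)\quad\text{for every block }B,$$
$$Q(x\mid Y\in B)=P(x\mid Y\in B)\quad\text{for every stable block }B.$$
*If there is one block, or all blocks are stable, the mechanism is a collapse class. Otherwise its wall is positive for every source and every covariate law it allows.*

*Exactly four of these mechanisms are class-symmetric: no shift, covariate shift, label shift, and unrestricted shift.*

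*Proof.* Each listed relation says that $Q(x,y)/P(x,y)$ depends only on $x$ and the block of $y$, and does not depend on $x$ in stable blocks. Properties (M1)–(M6) follow directly.

Conversely, (M6) makes the cell $C_1=C(\mathbf 1)$ a multiplicative group, and gives $C(v)=vC_1$. By Lemma 4.3, $C_1$ consists of the positive vectors constant on the blocks of a partition.

By (M6) and Theorem 4.1(i), $U_{vC_1}=vU_{C_1}$. In particular $U_{C_1}$ is invariant under multiplication by $C_1$, so it is spanned by the indicators of some blocks. Call the other blocks stable. Every cell is then diagonal, with the masses of the stable blocks as coordinates. Proposition 4.4 assigns a latent class $z(v,B)$ to each row $v$ and stable block $B$.

We claim that $z(v,B)$ is locally constant in $v$. Suppose $v_j\to v$ and $z(v_j,B)\ne z(v,B)$. Doubling only the multiplier of $z(v,B)$ gives
$$(v,v_j)\sim(av,a_jv_j),\qquad a,a_j\in\{1,2\}^k,$$
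where $a=2$ and $a_j=1$ on $B$. Pass to a subsequence on which $a_j$ equals a fixed $a'$. Then (M5) gives $(v,v)\sim(av,a'v)$, violating (1). Since $V_+$ is connected, $z(v,B)$ depends only on $B$, and (1) is the stated relation.

The collapse cases follow from Theorem 5.1. In the remaining cases there are $f\ge1$ unstable and $r$ stable blocks, with $f+r\ge2$. The class of an $n$-row table is open in a linear space of dimension $nf+r>n$. Every member can therefore be perturbed within the class without changing its $n$ row masses, so the wall is positive.

Finally, the mechanism determines the partition and the stable blocks. Class symmetry forces either one block or $k$ singletons, with all blocks stable or none. These are the four named mechanisms. ∎

Apart from the trivial mechanism, this last list consists of the two collapse classes of Wang et al. (2026) and the budget-free form of their agnostic class.

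## 6 Beyond the Boundary: Corrections and Counterexamples

### 6.1 The Form of Every Label-Free Correction

Consider any collapse class satisfying (M1)–(M5). For a row $P_x$ in a rigid cell $C$, use (3) to define
$$\pi_z(x)=\frac{\ell_z(P_x)\,m(e_{C,z})}{m(P_x)},\qquad \nu_{C,z}=\frac{e_{C,z}}{m(e_{C,z})}.$$
Then $\pi(x)$ is a posterior over latent classes, determined by $\phi(x)$ and $P(\cdot\mid x)$. Each $\nu_{C,z}$ is a label distribution. Equation (1) becomes
$$\frac{p_W(x)}{P_X(x)}=\sum_z\theta_z\pi_z(x),\qquad Q(\cdot\mid x)=\frac{\sum_z\theta_z\pi_z(x)\,\nu_{C,z}}{\sum_z\theta_z\pi_z(x)}.$$

The first equation is a linear system in $\theta$, of the kind used by Lipton et al. (2018). The second is the prior correction of Saerens et al. (2002), applied to the latent class. On residual rows, $\theta$ and $p_W(x)$ determine the target row linearly. At the population level, no collapse class requires any other kind of correction.

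**Corollary 6.1.** *Under (M1)–(M5), covariate shift is the only collapse class that allows every positive covariate law on the support of every source.*

*Proof.* Two identical rows in a rigid cell remain identical, which restricts the covariate law. So there are no rigid cells. By Theorem 5.1 there are then no latent classes, and every cell is a residual ray. This is covariate shift. ∎

Every other collapse class thus makes, at some source, a prediction that unlabeled data can refute.

### 6.2 What the Assumptions Exclude

In the first three examples, $k=2$ and $\phi$ is constant. Each is identified whenever the rows span $\mathbb R^2$. Each changes conditionals and differs from label shift, and each violates only one standing assumption.

*Without reversibility in (M1).* Let
$$Q(x,1)=aP(x,1),\qquad Q(x,2)=aP(x,2)+bP(x,1),\qquad a>0,\ b\ge0 .$$
This adds a constant to the odds. The relation is reflexive and transitive. The marginal $a\,m(P_x)+bP(x,1)$ determines $(a,b)$ from two independent rows.

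*Without extension in (M3).* Use the same formula, allowing any real $b$ for which $Q$ is positive. This is an equivalence relation. However, a drift allowed on a region may make an entry outside it negative.

*Without (M2).* Let $\Phi$ be the standard normal distribution function, and put $t_x=\Phi^{-1}(P(1\mid x))$. Require
$$Q(x,1)=aP(x,1),\qquad Q(1\mid x)=\Phi(t_x+b),\qquad a>0,\ b\in\mathbb R .$$
The covariate law determines $\Phi(t_x+b)/\Phi(t_{x'}+b)$. For $t_x\ne t_{x'}$ this ratio is strictly monotone in $b$, because $\Phi$ is strictly log-concave. So $b$, and then $a$, are identified. Merging is what separates the logit offset of label shift from this probit offset.

*Without (M5).* A different kind of collapse class appears at $k=3$. Take an open round cone $C\subset V_+$ and identify it linearly with the positive definite $2\times2$ matrices. Write $v=\Lambda_v\Lambda_v^{\top}$ for the Cholesky factorization. Let rows outside $C$ undergo covariate shift. For rows in $C$, require
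$$Q_x=\Lambda_{P_x}H\Lambda_{P_x}^{\top}$$
with one positive definite $H$ common to all of them.

The identity $\Lambda_{Q_x}=\Lambda_{P_x}\Lambda_H$ gives (M1), linearity in $H$ gives (M2), and (M3)–(M4) are immediate. The mass has the form $m(v)=\operatorname{tr}(Mv)$ with $M$ positive definite, so
$$m(Q_x)=\operatorname{tr}\big(\Lambda_{P_x}^{\top}M\Lambda_{P_x}H\big).$$
As $v$ ranges over $C$, the matrices $\Lambda_v^{\top}M\Lambda_v$ range over all positive definite matrices. Three suitable rows therefore determine $H$. This is a collapse class with a round rigid cell, so it does not have the form (1).

*Without identifiability, for $k\ge3$.* Theorem 5.1(b) does not extend to three classes. Write $\delta(v)=v_1-v_2$, and require
$$Q(x,3)=aP(x,3),\qquad \delta(Q_x)=a\,\delta(P_x)+bP(x,3),\qquad a>0,\ b\in\mathbb R .$$
This satisfies (M1)–(M5), but its quotient cone $\bar C$ is a half-plane.

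## 7 Conclusion

Under (M1)–(M5), the search for identifying drift assumptions has a complete answer. Each one reweights latent classes and leaves at most one residual direction per row. Covariate shift is the case with no latent classes, and label shift is the case in which they are the labels. An identifying assumption of any other kind must give up one of the standing conditions.

The scope has limits. We treat finitely many classes and finitely supported, strictly positive laws. We say nothing about identification that arises only from infinite supports or vanishing class probabilities. Assumptions that transport mass across covariate space generally violate (M3), and irreversible drift violates (M1); neither is classified here. The proofs use repeated rows with the same representation, and we do not know whether (M4) and the infinite fibers can be dispensed with. Finally, the results say which assumptions identify the target. Whether one of them holds on a given stream still cannot be confirmed without labels.

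## References

Alabdulmohsin, I., et al. (2023). Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*. arXiv:2212.11254.

Ben-David, S., Lu, T., Luu, T., and Pál, D. (2010). Impossibility theorems for domain adaptation. *AISTATS*.

Blanchard, G., Lee, G., and Scott, C. (2010). Semi-supervised novelty detection. *Journal of Machine Learning Research* 11.

Čencov, N. N. (1982). *Statistical Decision Rules and Optimal Inference*. American Mathematical Society.

Chen, L., Zaharia, M., and Zou, J. (2022). Estimating and explaining model performance when both covariates and labels shift. *NeurIPS*. arXiv:2209.08436.

Garg, S., Balakrishnan, S., and Lipton, Z. C. (2022). Domain adaptation under open set label shift. *NeurIPS*. arXiv:2207.13048.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106.

Kakutani, S. (1938). Two fixed-point theorems concerning bicompact convex sets. *Proceedings of the Imperial Academy* 14.

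Kong, L., et al. (2022). Partial identifiability for domain adaptation. *ICML*. arXiv:2306.06510.

Lipton, Z. C., Wang, Y.-X., and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.

Maity, S., Yurochkin, M., Banerjee, M., and Sun, Y. (2023). Understanding new tasks through the lens of training data via exponential tilting. *ICLR*.

Moreno-Torres, J. G., et al. (2012). A unifying view on dataset shift in classification. *Pattern Recognition* 45.

Ng, I., Li, Y., Li, Z., Zheng, Y., Chen, G., and Zhang, K. (2026). A general representation-based approach to multi-source domain adaptation. arXiv:2604.23790.

Rådström, H. (1952). An embedding theorem for spaces of convex sets. *Proceedings of the American Mathematical Society* 3.

Saerens, M., Latinne, P., and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation* 14.

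Schölkopf, B., et al. (2012). On causal and anticausal learning. *ICML*.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90.

Storkey, A. (2009). When training and test sets are different: characterizing learning transfer. In *Dataset Shift in Machine Learning*. MIT Press.

Tasche, D. (2023a). Sparse joint shift in multinomial classification. arXiv:2303.16971.

Tasche, D. (2023b). Invariance assumptions for class distribution estimation. arXiv:2311.17225.

Vinberg, E. B. (1963). The theory of convex homogeneous cones. *Transactions of the Moscow Mathematical Society* 12.

Wang, T., Wang, X. V., Wang, L., Li, M., and Liu, Z. (2026). The anatomy and boundary of adaptation under temporal tabular shift. arXiv:2609.12136.
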